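\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prb}[1]{\textnormal{\scshape #1}}
\newcommand{\xor}{\mathbin{\triangle}}

\title{Computing a dissimilar pair of solutions for \prb{2SAT} without gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two solutions offer a real choice only if they are far apart.
Gima, Iwamasa, Kobayashi, Kurita, Otachi, and Saito proved that one can decide in time $2.3146^s n^{O(1)}$ whether a $2$CNF formula on $n$ variables has two satisfying assignments that agree on at most $s$ variables.
Their proof passes through an intermediate problem and a gadget construction, and ends by calling a vertex cover algorithm.
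We replace everything before that call by a half-page argument: for a satisfiable $2$CNF formula, the largest distance between two solutions is the independence number of a graph on its literals.
We then show, separately, that the call can be avoided too, by giving a short deterministic branching algorithm.
This yields a proof that relies only on polynomial-time \prb{2SAT} and bipartite matching, and improves the bound to $2.27^s n^{O(1)}$.
\end{abstract}

\section{Introduction}
A formula seldom records everything that matters to its user, so it is useful to compute several solutions that differ substantially.
For satisfiability, the basic question is how far apart two satisfying assignments can be.
Crescenzi and Rossi~\cite{CR02} classified the approximability of this question, which is hard even for $2$CNF formulas.
Exponential-time algorithms were given by Angelsmark and Thapper~\cite{AT04} and by Austrin et al.~\cite{ABGLS25}.
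We consider the following parameterization, where $\alpha_1 \xor \alpha_2$ is the set of variables on which $\alpha_1$ and $\alpha_2$ differ.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
  \item[Problem.] \prb{Dissimilar Pair of Solutions}
  \item[Input.] A formula $\varphi$ on $n$ Boolean variables and an integer $s \ge 0$.
  \item[Parameter.] $s$
  \item[Task.] Determine whether $|\alpha_1 \xor \alpha_2| \ge n - s$ for some assignments $\alpha_1, \alpha_2$ satisfying $\varphi$.
\end{description}
\end{tcolorbox}

Misra, Mittal, and Rai~\cite{MMR24} left the $2$CNF case open.
It was settled by Gima et al.~\cite{GIKKOS24}, whose main result is the subject of this paper.
(Their results on hardness and on other classes of formulas are not revisited here.)

\begin{theorem}[{\cite[Theorem~4]{GIKKOS24}}]\label{thm:main}
For $2$CNF formulas, \prb{Dissimilar Pair of Solutions} has an algorithm running in time $2.3146^s n^{O(1)}$.
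\end{theorem}

The proof in~\cite{GIKKOS24}, the only earlier one we know, has three stages.
First, two copies of $\varphi$ are linked by clauses that may be deleted, giving an instance of \prb{Almost 2SAT with Hard Constraints}.
Second, this instance is encoded as a graph, with a complete bipartite gadget for each variable and $s+1$ copies of each occurrence.
Third, the graph is passed to the algorithm of Lokshtanov et al.~\cite{LNRRS14} for \prb{Vertex Cover Above Maximum Matching}.
One could instead repeat each hard clause $s+1$ times and quote the bound for \prb{Almost 2SAT}, but that only moves the gadgets into the citation.

In Section~\ref{sec:reduction}, we dispense with the first two stages.
We search for the set of literals that are true in one solution and false in the other, rather than for the solutions themselves.
Whether a set of literals can be flipped in this way depends only on its subsets of size at most two, so these sets are the independent sets of a graph.
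Together with the same citation of~\cite{LNRRS14}, this is a complete proof of Theorem~\ref{thm:main}.

Section~\ref{sec:branching} is for the reader who does not wish to take the third stage on trust.
The bottleneck in~\cite{LNRRS14} is the case of cubic graphs, where the analysis follows the graph through successive rounds of branching and preprocessing.
We treat cubic graphs in a single round.
As a cubic graph has an even number of vertices, this case arises for only one parity of the measure, which lowers the base to $2.27$.
Table~\ref{tab:results} compares the proofs.

\begin{table}[ht]
\centering
\caption{Proofs of Theorem~\ref{thm:main}, for a $2$CNF formula with $n$ variables and $M$ clauses.}
\label{tab:results}
\smallskip
{\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|c|}\hline
 & Reductions & Vertices of the graph & FPT algorithm cited & Base \\\hline
Gima et al.~\cite{GIKKOS24} & two & $8(s+1)(n+M)$ & \cite{LNRRS14} & $2.3146$ \\\hline
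Section~\ref{sec:reduction} & one & at most $2n$ & \cite{LNRRS14} & $2.3146$ \\\hline
Sections~\ref{sec:reduction} and~\ref{sec:branching} & one & at most $2n$ & none & $2.27$ \\\hline
\end{tabular}}
\end{table}

\paragraph{Related work.}
Lemma~\ref{lem:helly} is the classical fact that relations closed under majority are determined by their binary projections~\cite{BP75,JCC98}.
Our graph generalizes the standard reduction from \prb{Odd Cycle Transversal} to vertex cover, which joins two copies of a graph by a perfect matching (see~\cite{LNRRS14}).
A different graph on literals, the microstructure, was used in~\cite{AT04}.

Section~\ref{sec:branching} keeps the measure and the overall plan of~\cite{LNRRS14}.
Lemma~\ref{lem:closure} is a form of the Nemhauser--Trotter theorem~\cite{NT75}; see also~\cite{Zhang90}.
Rule~1 comes from~\cite{NT75,CKX10,LNRRS14}, Rule~2 is the blocker rule of Harris and Narayanaswamy~\cite{HN24}, and Rule~3 appears in~\cite{LNRRS14,HN24}.
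The swapping argument in Lemma~\ref{lem:cubic} is standard, and short cycles are also exploited in~\cite{LNRRS14}.
What we add is the direct reduction, the one-round branching for cubic graphs, and the parity argument.

\section{Preliminaries}

\paragraph{Boolean formulas.}
A \emph{$2$CNF formula} is a conjunction of clauses, each a disjunction of at most two literals.
We assume that no clause is repeated, so there are $O(n^2)$ clauses.
Satisfiability of such a formula (\prb{2SAT}) can be tested in polynomial time~\cite{APT79}.
For a set $L$ of literals, let $\neg L = \{\neg \ell : \ell \in L\}$.

\paragraph{Graphs.}
Graphs are finite and simple, and a graph is \emph{cubic} if all its degrees are $3$.
For $Y \subseteq V(G)$, let $N(Y) = N_G(Y)$ be the set of vertices having a neighbor in $Y$, and let $N[Y] = Y \cup N(Y)$.
We often write $v$ for $\{v\}$.
The size of a maximum matching is denoted by $\mu(G)$.
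The following result is used in Section~\ref{sec:reduction} exactly as it is in~\cite{GIKKOS24}, and is not used in Section~\ref{sec:branching}.

\begin{theorem}[\cite{LNRRS14}]\label{thm:vc}
Given a graph $G$ and an integer $k \ge 0$, one can decide in time $2.3146^k |V(G)|^{O(1)}$ whether $G$ has a vertex cover of size at most $\mu(G) + k$.
\end{theorem}

\section{Fixed-parameter tractability for \texorpdfstring{$2$}{2}CNF formulas}\label{sec:reduction}
Let $\varphi$ be a $2$CNF formula on $n$ variables.
We may assume that it is satisfiable, as otherwise the answer is no.
Call a set $L$ of literals \emph{extendable} if some satisfying assignment of $\varphi$ makes all of $L$ true, and \emph{reversible} if both $L$ and $\neg L$ are extendable.
Define a graph $G_\varphi$ as follows:
\begin{itemize}\setlength{\itemsep}{0pt}
  \item its vertices are the literals $\ell$ such that $\{\ell\}$ is reversible;
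  \item two vertices $\ell, \ell'$ are adjacent if $\{\ell, \ell'\}$ is not reversible.
\end{itemize}
The graph can be built with $O(n^2)$ calls to \prb{2SAT}.
If $\ell$ is a vertex, then so is $\neg\ell$, and the two are adjacent.
Hence $G_\varphi$ has a perfect matching, of size at most $n$.

\begin{lemma}\label{lem:helly}
A set $L$ of literals is extendable if and only if all its subsets of size at most two are extendable.
\end{lemma}
\begin{proof}
Necessity is clear.
For sufficiency, we use induction on $|L|$ and may assume that $L$ has three distinct literals $\ell_1, \ell_2, \ell_3$.
Let $\beta_i$ be a satisfying assignment making $L \setminus \{\ell_i\}$ true, and let $\beta$ be the variable-wise majority of $\beta_1, \beta_2, \beta_3$.
Each literal of $L$ is true under at least two of the $\beta_i$, and hence under $\beta$.
Each clause has at most two literals and is satisfied by all three $\beta_i$, so one of its literals is true under at least two of them.
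Thus $\beta$ satisfies $\varphi$.
\end{proof}

\begin{lemma}\label{lem:graph}
The maximum of $|\alpha_1 \xor \alpha_2|$ over satisfying assignments $\alpha_1, \alpha_2$ of $\varphi$ equals the maximum size of an independent set of $G_\varphi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:helly} applied to $L$ and to $\neg L$, a set $L$ of literals is reversible exactly when it is an independent set of $G_\varphi$.
Given $\alpha_1$ and $\alpha_2$, the literals that are true under $\alpha_1$ and false under $\alpha_2$ form a reversible set of size $|\alpha_1 \xor \alpha_2|$.
Conversely, a reversible set $L$ involves $|L|$ distinct variables, and satisfying assignments making $L$ and $\neg L$ true, respectively, differ on all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The graph $G_\varphi$ has $2\mu$ vertices, where $\mu = \mu(G_\varphi) \le n$.
By Lemma~\ref{lem:graph}, the answer is yes exactly when $G_\varphi$ has a vertex cover of size at most $2\mu - (n - s) = \mu + k$, where $k = s - (n - \mu) \le s$.
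This is impossible if $k < 0$, and otherwise Theorem~\ref{thm:vc} applies.
\end{proof}

\section{A self-contained and faster algorithm}\label{sec:branching}
In this section, we replace Theorem~\ref{thm:vc} by a direct algorithm.
We first prove a lemma on general graphs and a lemma on cubic graphs, and then give four rules.

The \emph{surplus} of an independent set $S$ of $G$ is $\sigma(S) = \sigma_G(S) = |N(S)| - |S|$.
Let $\sigma(G)$ be the least surplus of a nonempty independent set, or $\infty$ if $G$ has no vertices.
Deleting a vertex lowers $\sigma(G)$ by at most one.
Moreover, every independent set $Y$ of $G - N[S]$ satisfies
\begin{equation}\label{eq:surplus}
  \sigma_{G - N[S]}(Y) = \sigma_G(S \cup Y) - \sigma_G(S).
\end{equation}
A \emph{closure} of a possibly empty independent set $A$ is an independent set of least surplus among those containing $A$.
We say that $A$ \emph{forces} a vertex $u \notin A$ if $u$ lies in some closure of $A$.

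\begin{lemma}\label{lem:closure}
Let $A$ be an independent set of a graph $G$, and let $S$ be a closure of $A$.
\begin{itemize}\setlength{\itemsep}{0pt}
  \item[(a)] We have $\sigma(G - N[S]) \ge 0$. If $A$ forces no vertex, then $\sigma(G - N[A]) \ge 1$.
  \item[(b)] If some maximum independent set contains $A$, then some maximum independent set contains $S$.
  \item[(c)] A closure of $A$, and the vertices forced by $A$, can be found in polynomial time.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:surplus}, since a set that forces no vertex is its own unique closure.

For (b), let $I \supseteq A$ be a maximum independent set, and put $J = I \cap S$.
Then $J \supseteq A$, so $\sigma(J) \ge \sigma(S)$.
As $I$ avoids $N(J) \subseteq N(S)$, we have
\[
  |I \cap N[S]| \le |J| + |N(S)| - |N(J)| = |N(S)| - \sigma(J) \le |S|.
\]
Thus $(I \setminus N[S]) \cup S$ is a maximum independent set as well.

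For (c), by~\eqref{eq:surplus} we need a possibly empty independent set of least surplus in $H = G - N[A]$.
First minimize $|N_H(Y)| - |Y|$ over \emph{all} $Y \subseteq V(H)$.
This asks for a set of maximum Hall deficiency in the bipartite graph on two copies of $V(H)$ with the adjacencies of $H$, so it is solved by bipartite matching.
The set $Y \setminus N_H(Y)$ is independent and has all its neighbors in $N_H(Y) \setminus Y$, so it also attains the minimum.
Finally, $A$ forces $u$ exactly when $u \notin N[A]$ and the closures of $A$ and of $A \cup \{u\}$ have equal surplus.
\end{proof}

Call a vertex \emph{good} if it belongs to some maximum independent set.

\begin{lemma}\label{lem:cubic}
In a nonempty cubic graph, one can find in polynomial time one of the following:
\begin{itemize}\setlength{\itemsep}{0pt}
  \item[(i)] an edge $vw$ such that $v$ or $w$ is good;
  \item[(ii)] an edge $vw$ and a vertex $u \notin N[\{v,w\}]$ such that $u$, $v$, or $w$ is good;
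  \item[(iii)] an edge $vw$ and an independent set $A$ of surplus $6$ that forces no vertex, such that $v$ or $w$ is good or every maximum independent set contains $A$.
\end{itemize}
\end{lemma}
\begin{proof}
If $v$ is not good, then every maximum independent set $I$ contains at least two neighbors of $v$, as otherwise $(I \setminus N(v)) \cup \{v\}$ would be maximum.
Hence every edge $vw$ has the following property, where $A_{vw} = N(\{v,w\}) \setminus \{v,w\}$:
\begin{equation}\label{eq:edge}
  \text{if neither $v$ nor $w$ is good, then every maximum independent set contains $A_{vw}$.}
\end{equation}
We compute a shortest cycle $C$ and distinguish three cases by its length.

\emph{Length at most four.}
If $C$ is a triangle, choose an edge $vw$ with exactly one end on $C$; otherwise choose an edge $vw$ of $C$.
The two remaining vertices of $C$ are adjacent and lie in $A_{vw}$, so~\eqref{eq:edge} gives (i).

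\emph{Length five.}
Write $C = c_0c_1c_2c_3c_4$, with indices modulo $5$, and let $d_i$ be the third neighbor of $c_i$.
These ten vertices are distinct, since there is no shorter cycle.
We claim that for each $i$, one of $d_i, c_{i+2}, d_{i+2}$ is good.
Suppose this fails, say for $i = 0$.
By~\eqref{eq:edge} for the edge $c_2d_2$, every maximum independent set $I$ contains $c_1$ and $c_3$.
Then $c_4, d_0 \notin I$, so $(I \setminus \{c_1\}) \cup \{c_0\}$ is a maximum independent set without $c_1$, a contradiction.

If some $d_i$ is not adjacent to $d_{i+2}$, the claim gives (ii) with $u = d_i$ and $vw = c_{i+2}d_{i+2}$.
Otherwise the ten vertices form a component, the Petersen graph.
It is covered by two $5$-cycles, so its independent set $\{d_0, d_1, c_2, c_4\}$ is maximum.
Thus $d_0$ is good, and the edge $c_0d_0$ gives (i).

\emph{Length at least six.}
Choose any edge $vw$ and let $A = A_{vw}$.
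As there is no cycle of length at most five, $A$ consists of four independent vertices, and $N(A)$ consists of $v$, $w$, and eight further vertices.
So $\sigma(A) = 6$.
If $A$ forces no vertex, then~\eqref{eq:edge} gives (iii).
If $A$ forces $u$, then $u \notin N[A] \supseteq N[\{v,w\}]$, and~\eqref{eq:edge} together with Lemma~\ref{lem:closure}(b) gives (ii).
\end{proof}

An \emph{instance} is a pair $(G, t)$ of a graph with $\sigma(G) \ge 0$ and an integer $t$.
It asks whether $G$ has an independent set of size at least $t$, and its \emph{gap} is $m = |V(G)| - 2t$.
Every independent set $I$ of $G$ has $|I| \le |N(I)|$, so an instance with negative gap has answer no.

\begin{lemma}\label{lem:algorithm}
An instance $(G,t)$ with gap $m \ge 0$ can be solved deterministically in time $2.27^{m/2}|V(G)|^{O(1)}$.
\end{lemma}
\begin{proof}
To \emph{take} an independent set $S$ is to pass to $(G - N[S], t - |S|)$, which lowers the gap by $\sigma(S)$.
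To \emph{discard} a vertex $v$ is to pass to $(G - v, t)$, which lowers the gap by one.
Neither operation turns the answer from no to yes.

The algorithm answers no if the gap is negative, and otherwise answers yes if $G$ has no vertices.
In all other cases it applies the first applicable rule below, and answers yes if some recursive call does.
For each rule, we check that a yes-instance has a branch with answer yes, and that all branches retain $\sigma(G) \ge 0$.
A rule has \emph{vector} $(a_1, \dots, a_r)$ if its $i$th branch lowers the gap by at least $a_i$.

\medskip\noindent
\textbf{Rule 1.}
\emph{If $\sigma(G) \le 1$, find a nonempty independent set $S$ of least surplus, by computing a closure of each vertex.
If $\sigma(S) = 0$ or $N(S)$ is not independent, take $S$.
Otherwise pass to $(G', t - |S|)$, where $G'$ is obtained by merging $N[S]$ into a single vertex $z$.}

\smallskip
The set $S$ is a closure of each of its vertices, so taking it retains $\sigma(G) \ge 0$ by Lemma~\ref{lem:closure}(a).
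If $\sigma(S) = 0$, it is also a closure of $\emptyset$, and taking it is correct by Lemma~\ref{lem:closure}(b).
If $\sigma(S) = 1$, then some maximum independent set meets $N[S]$ in exactly $S$ or exactly $N(S)$.
Indeed, if a maximum independent set $I$ meets $S$, we apply Lemma~\ref{lem:closure}(b).
If $I$ avoids $S$ and misses a vertex of $N(S)$, we use $(I \setminus N(S)) \cup S$.
In particular, taking $S$ is correct when $N(S)$ is not independent.

Merging removes $2|S|$ vertices, so it preserves the gap.
For an independent set $Y$ of $G'$, let $Y^+ = Y \cup S$ if $z \notin Y$, and $Y^+ = (Y \setminus \{z\}) \cup N(S)$ if $z \in Y$.
Then $Y^+$ is an independent set of $G$ of size $|Y| + |S|$.
We have just seen that some maximum independent set has this form, so the answer is preserved.
The neighbors of $Y^+$ outside $N_{G'}(Y)$ lie in $N(S)$ in the first case and in $S$ in the second, so there are at most $|S| + 1$ of them.
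Hence $1 \le \sigma_G(Y^+) \le \sigma_{G'}(Y) + 1$, which shows $\sigma(G') \ge 0$.

\medskip\noindent
\textbf{Rule 2.}
\emph{If a vertex $v$ forces a vertex $u$, either take a closure of $u$, or discard both $u$ and $v$.}

\smallskip
By Lemma~\ref{lem:closure}(b), the first branch is correct if $u$ is good.
If $u$ is not good, the same lemma shows that $v$ is not good either, so the second branch is correct.
As now $\sigma(G) \ge 2$, the vector is $(2,2)$ and the second branch retains $\sigma(G) \ge 0$.
The first does so by Lemma~\ref{lem:closure}(a).

\medskip\noindent
\textbf{Rule 3.}
\emph{If a vertex $v$ has degree at least four, either discard $v$ or take $v$.}

\smallskip
This branching is exhaustive and has vector $(1,3)$.
Since Rule~2 does not apply, Lemma~\ref{lem:closure}(a) gives
\begin{equation}\label{eq:slack}
  \sigma(G - N[x]) \ge 1 \qquad \text{for every vertex $x$.}
\end{equation}
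Together with $\sigma(G) \ge 2$, this shows that both branches are instances.

\medskip\noindent
\textbf{Rule 4.}
\emph{Otherwise $G$ is cubic, as $\sigma(G) \ge 2$ excludes smaller degrees.
Branch according to the outcome of Lemma~\ref{lem:cubic}:}
\begin{center}
\begin{tabular}{lll}
(i) & take $v$; or take $w$ & vector $(2,2)$,\\
(ii) & take $u$; or take $v$ and discard $u$; or take $w$ and discard $u$ & vector $(2,3,3)$,\\
(iii) & take $v$; or take $w$; or take $A$ & vector $(2,2,6)$.
\end{tabular}
\end{center}
Correctness follows from Lemma~\ref{lem:cubic}; in (ii), discarding $u$ is harmless when $u$ is not good.
All branches are instances, by~\eqref{eq:slack} and, for $A$, by Lemma~\ref{lem:closure}(a).

\medskip
Each rule takes polynomial time and decreases the number of vertices, so it remains to count the leaves of the recursion.
Rule~1 neither branches nor increases the gap.
\emph{Rule~4 is applied only when the gap is even}, because a cubic graph has an even number of vertices.
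Let $c = 2.27$, and define an increasing function on the integers by
\[
  f(2j) = c^j, \qquad f(2j+1) = c^j + c^{j-1}.
\]
Every vector $(a_1, \dots, a_r)$ used at gap $m$ satisfies $\sum_i f(m - a_i) \le f(m)$.
For $(2,2)$ this says $2 \le c$, and for $(1,3)$ with $m$ odd it is an equality.
For $m$ even, the vectors $(1,3)$, $(2,3,3)$, and $(2,2,6)$ require, respectively,
\[
  c^2 + 2c + 1 \le c^3, \qquad c^2 + 2c + 2 \le c^3, \qquad 2c^2 + 1 \le c^3.
\]
The left-hand sides are $10.6929$, $11.6929$, and $11.3058$, while $c^3 > 11.697$.
Rules are applied only at nonnegative gaps.
By induction on $|V(G)|$, for every $m \ge -6$, an instance with gap at most $m$ therefore produces at most $f(m)/f(-6) = O(c^{m/2})$ leaves.
\end{proof}

For a satisfiable $2$CNF formula $\varphi$, the perfect matching of $G_\varphi$ gives $\sigma(G_\varphi) \ge 0$.
Thus $(G_\varphi, n - s)$ is an instance with gap at most $2s$, and Lemmas~\ref{lem:graph} and~\ref{lem:algorithm} yield the following strengthening of Theorem~\ref{thm:main}.

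\begin{theorem}\label{thm:faster}
For $2$CNF formulas, \prb{Dissimilar Pair of Solutions} has a deterministic algorithm running in time $2.27^s n^{O(1)}$.
\end{theorem}

We close by noting that Lemma~\ref{lem:algorithm} also proves Theorem~\ref{thm:vc} itself with base $2.27$.
Given any graph $G$, put $t = |V(G)| - \mu(G) - k$ and take a closure $S$ of $\emptyset$.
By Lemma~\ref{lem:closure}, this gives an equivalent instance, whose gap is $2k + 2\mu(G) - |V(G)| - \sigma(S)$.
Every matching of $G$ misses at least $-\sigma(S)$ vertices of $S$, so the gap is at most $2k$.
We know of no earlier deterministic bound below $2.3146^k$ for this problem; a randomized bound of $2.25^k$ is claimed in the preprint~\cite{Rand15}, which we do not use.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

\bibitem{AT04}
O.~Angelsmark and J.~Thapper.
Algorithms for the maximum Hamming distance problem.
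In \emph{Recent Advances in Constraints (CSCLP 2004)}, LNCS 3419, pages 128--141.

\bibitem{APT79}
B.~Aspvall, M.~F. Plass, and R.~E. Tarjan.
A linear-time algorithm for testing the truth of certain quantified Boolean formulas.
\emph{Information Processing Letters}, 8(3):121--123, 1979.

\bibitem{ABGLS25}
P.~Austrin, I.~O. Bercea, M.~Goswami, N.~Limaye, and A.~Srinivasan.
Algorithms for the Diverse-$k$-SAT problem: the geometry of satisfying assignments.
In \emph{ICALP 2025}, LIPIcs 334, article 14.

\bibitem{BP75}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic systems.
\emph{Mathematische Zeitschrift}, 143:165--174, 1975.

\bibitem{CKX10}
J.~Chen, I.~A. Kanj, and G.~Xia.
Improved upper bounds for vertex cover.
\emph{Theoretical Computer Science}, 411:3736--3756, 2010.

\bibitem{CR02}
P.~Crescenzi and G.~Rossi.
On the Hamming distance of constraint satisfaction problems.
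\emph{Theoretical Computer Science}, 288(1):85--100, 2002.

\bibitem{GIKKOS24}
T.~Gima, Y.~Iwamasa, Y.~Kobayashi, K.~Kurita, Y.~Otachi, and R.~Saito.
Computing diverse pair of solutions for tractable SAT.
arXiv:2412.04016, 2024.

\bibitem{HN24}
D.~G. Harris and N.~S. Narayanaswamy.
A faster algorithm for Vertex Cover parameterized by solution size.
In \emph{STACS 2024}. arXiv:2205.08022.

\bibitem{JCC98}
P.~Jeavons, D.~Cohen, and M.~C. Cooper.
Constraints, consistency and closure.
\emph{Artificial Intelligence}, 101:251--265, 1998.

\bibitem{LNRRS14}
D.~Lokshtanov, N.~S. Narayanaswamy, V.~Raman, M.~S. Ramanujan, and S.~Saurabh.
Faster parameterized algorithms using linear programming.
\emph{ACM Transactions on Algorithms}, 11(2), article 15, 2014. arXiv:1203.0833.

\bibitem{MMR24}
N.~Misra, H.~Mittal, and A.~Rai.
On the parameterized complexity of Diverse SAT.
In \emph{ISAAC 2024}, LIPIcs 322, article 50.

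\bibitem{NT75}
G.~L. Nemhauser and L.~E. Trotter, Jr.
Vertex packings: structural properties and algorithms.
\emph{Mathematical Programming}, 8:232--248, 1975.

\bibitem{Zhang90}
C.-Q. Zhang.
Finding critical independent sets and critical vertex subsets are polynomial problems.
\emph{SIAM Journal on Discrete Mathematics}, 3(3):431--438, 1990.

\bibitem{Rand15}
\emph{Faster randomized branching algorithms for $r$-SAT}.
Preprint, arXiv:1511.02591, 2015.

\end{thebibliography}

\end{document}
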